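# Covering-packing duality with side information: counting the calls to a Wyner–Ziv decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is known only to communicate a finite-alphabet i.i.d. source, within additive distortion $D$, to a decoder that holds side information. The system is used once to carry bits, with common randomness, and the receiver may run the decoder $t$ times on side information of its choice. For non-adaptive calls, the guaranteed capacity is determined in single-letter form when $t$ is fixed, when $t$ is unbounded but sublinear in the block-length, and when $t$ is superlinear. One call gives exactly the conditional rate-distortion function, so covering-packing duality fails by the whole Wyner–Ziv rate loss. Superlinearly many calls give the Wyner–Ziv rate. If the joint law of source and side information has no zeros, $t$ calls already come within $O(1/t)$ of that rate, and for non-adaptive calls this order cannot be improved in general. In contrast, there is a ternary source with positive rate loss for which sublinearly many calls, even adaptive ones, are no better than one.

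## 1 Introduction

Consider a system which communicates a source within distortion $D$ to a receiver that holds side information. Nothing else is known about the system.

In more detail, the pairs $(X_i,S_i)$ are i.i.d. The word $\mathbf X$ enters the system and something arrives at the far end. A decoder combines what has arrived with $\mathbf S$ and returns a reproduction. What has arrived can therefore be identified with a map $G$ from side-information words to reproduction words. The guarantee is that $G(\mathbf S)$ meets the distortion level with probability tending to one.

Without side information, Agarwal and Mitter [1] turn such a guarantee into reliable communication at all rates below the rate-distortion function. Their code never looks inside the system, and their proof pairs a covering problem with a packing problem. With side information, the two problems are the following.

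- *Covering problem:* find the smallest collection of maps from which a suitable $G$ can be chosen on seeing $\mathbf X$. Its exponent is the Wyner–Ziv rate $R_{\rm WZ}$.
- *Packing problem:* find the largest rate of a single code that is reliable over every such system. The receiver cannot read $G$, and can only evaluate it. Each evaluation is a *call*.

The number of calls is a resource with no counterpart in [1]. *How many calls are needed for the packing rate to reach the covering rate?*

Let $R_{X|S}$ be the rate needed when the source encoder also sees the side information. For $t$ calls chosen before any answer is seen, Theorem 1 gives the following packing rates at block-length $n$.

| Number of calls | Packing rate |
|---|---|
| $t=1$ | $R_{X\mid S}$ |
| $t$ fixed | $C_t$, defined in (2) |
| $t\to\infty$, $t/n\to0$ | $C_\infty$, defined in (3) |
| $t/n\to\infty$ | $R_{\rm WZ}$ |

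The zeros of the joint law matter. If there are none, then $C_\infty=R_{\rm WZ}$ and $C_t$ approaches it at speed $O(1/t)$ (Theorem 2). If any two distinct side-information letters are compatible with at most one source letter, then each call, adaptive or not, adds at most one bit to $nR_{X|S}+o(n)$ (Theorem 3).

The difficulty is roughly as follows. The guarantee covers a call only if the query is properly correlated with the transmitted codeword. So the receiver must know something about the codeword in advance, and that part of the codeword carries no message. More varied queries reveal more of $G$ but cost more advance knowledge. The formula for $C_t$ balances these effects. Its proof treats the $t$ calls as $t$ players who cannot communicate, and uses a parallel repetition argument to show that the joint type of their answers is close to one produced letter by letter.

## 2 Literature survey

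Agarwal, Sahai and Mitter [2] proved the i.i.d. version of the result of [1]. They also treated side information known to the encoder, the decoder and the system itself, and showed that $R_{X|S}$ is achievable. This is the closest earlier work, and it gives achievability for one call. An extension to networks with independent sources is in [3]. I know of no earlier treatment of a system whose sending end is blind to the side information, or of repeated calls to its decoder.

The covering problem was solved by Wyner and Ziv [4], and its function-computation form by Orlitsky and Roche [5]. The rate loss $R_{\rm WZ}-R_{X|S}$ was studied by Zamir [6]. Separation with decoder side information over a known memoryless channel is due to Shamai, Verdú and Zamir [7]. Pradhan, Chou and Ramchandran [8] study a functional duality with side information. These results do not construct a channel code from calls to an unknown decoder.

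Several tools are borrowed. Decoding by empirical mutual information is classical [9], and Lomnitz and Feder [10] use it for channels with no model. Lemma 2 belongs to the theory of parallel repetition. It uses the dependency-breaking variables of Raz [11], and samples coordinates as in Rao's concentration bound [12]. Perturbing the question distribution to make repetition tractable is an idea of Feige and Kilian [13] and of Bavarian, Vidick and Yuen [14]; see also [15]. Lemma 3, and the conditioning argument that follows it, adapt the strong converse proof of Tyagi and Watanabe [16]. Both lemmas are proved here in the form needed.

## 3 Notation and definitions

Logarithms are to base 2, $h$ is binary entropy, $\|\cdot\|$ is the $\ell_1$ norm, and $[t]=\{1,\dots,t\}$. Words are bold. Subscripts index coordinates and superscripts index calls.

The alphabets $\mathcal X,\mathcal S,\mathcal Y$ are finite, and $P$ is a law on $\mathcal X\times\mathcal S$ with positive marginals. Put
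$$\mathcal S_x=\{s:P(x,s)>0\},\qquad p=\min\{P(s|x):x\in\mathcal X,\ s\in\mathcal S_x\}.$$
The distortion $d:\mathcal X\times\mathcal S\times\mathcal Y\to[0,d_{\max}]$ may depend on the side information. It is normalized so that for each $(x,s)$ some letter $f_x(s)$ has $d(x,s,f_x(s))=0$. Its additive extension is $d^n$. A level $D\ge0$ is fixed throughout.

*Boxes.* A box is a sequence of transition probabilities $b^n$ from $\mathcal X^n$ to the set of maps $G:\mathcal S^n\to\mathcal Y^n$. It is *admissible* if
$$\omega_n:=\Pr\big(d^n(\mathbf X,\mathbf S,G(\mathbf S))>nD\big)\to0,\tag{1}$$
where $(\mathbf X,\mathbf S)\sim P^n$ and $G\sim b^n(\cdot|\mathbf X)$ is conditionally independent of $\mathbf S$ given $\mathbf X$. A randomized decoder is included by making its coins part of $G$.

*Codes.* Sender and receiver share a finite random variable $K$, independent of the message $M\in[2^{\lfloor nR\rfloor}]$ and unseen by the box. The input $\mathbf X$ is a function of $(M,K)$. The receiver chooses queries $\mathbf S^1,\dots,\mathbf S^{t_n}$, where $t_n\ge1$, and estimates $M$ from $K$ and the answers $G(\mathbf S^j)$. The calls are *parallel* if the queries depend only on $K$, and *adaptive* if they may also depend on earlier answers.

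A rate is achievable if one sequence of codes has maximal error probability tending to zero over every admissible box. The suprema of achievable rates are $C^{\rm par}(t_n)$ and $C^{\rm ad}(t_n)$.

*Single-letter quantities.* Let $F$ denote a random map $\mathcal S\to\mathcal Y$. A *test channel* is a kernel from $X$ to $F$ with $\mathbb E\,d(X,S,F(S))\le D$ when $(X,S)\sim P$. Here and in (2) and (3), the output of the kernel is drawn from $X$ alone. Let $\mathcal W$ be the set of test channels. Then
$$R_{\rm WZ}=\min_{\mathcal W}I(X;F|S),\qquad R_{X|S}=\min_{\mathcal W}I(X;F(S)|S).$$
The first is the Wyner–Ziv formula, with each auxiliary letter replaced by its decoding map. The second is the usual conditional rate-distortion function, since any $P_{Y|XS}$ is obtained by drawing the values $F(s)$ independently given $X$.

Write $\bar S=(S^1,\dots,S^t)$. Let $\Pi_t$ be the set of laws of $(X,\bar S)$ under which every $(X,S^j)$ has law $P$. Let $\mathcal W_t$ be the set of kernels from $X$ to $\bar F=(F^1,\dots,F^t)$ whose $t$ marginals lie in $\mathcal W$. With $\bar Y=(F^1(S^1),\dots,F^t(S^t))$, define
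$$C_t=\max_{\Pi_t}\ \min_{\mathcal W_t}\ I(X;\bar Y\,|\,\bar S).\tag{2}$$
Let $\Pi_\infty$ be the set of laws of $(X,S,A)$ in which $(X,S)\sim P$ and $A$ is a random set with $S\in A\subseteq\mathcal S_X$. With $F_A$ the restriction of $F$ to $A$, define
$$C_\infty=\max_{\Pi_\infty}\ \min_{\mathcal W}\ I(X;F_A\,|\,S,A).\tag{3}$$

*Two standard facts.* Both objectives have the form
$$J(\nu,W)=\sum_v\nu(v)\,I(\nu_{X|v},W_v).$$
Here $v$ is $\bar s$ or $(s,a)$, the law $\nu$ of $(X,V)$ may be arbitrary, and $W_v$ is the channel from $X$ to the values of the maps that $v$ selects. The function $J$ is continuous and convex in $W$. It is concave in $\nu$, because each summand is the perspective of a concave function. By the minimax theorem, max and min can be exchanged in (2) and (3).

Next, let $\mathbf X$ have any law, let $\mathbf v$ be fixed, and let $\mathbf Z$ be the output of the product channel $\prod_iW_{v_i}$. If $\bar\nu$ is the expected joint type of $(\mathbf X,\mathbf v)$, concavity gives
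$$I(\mathbf X;\mathbf Z)\le\sum_iI(X_i;Z_i)\le nJ(\bar\nu,W).\tag{4}$$

## 4 Covering-packing duality with side information

**Theorem 1.** *In the setting of Section 3:*

*(a) For every fixed $t$, $C^{\rm par}(t)=C_t$. In particular, one call gives $C_1=R_{X|S}$.*

*(b) If $t_n\to\infty$ and $t_n/n\to0$, then $C^{\rm par}(t_n)=C_\infty$. Moreover, for $t\ge|\mathcal S|$,*
$$\frac{pt}{pt+1}\,C_\infty\le C_t\le C_\infty.\tag{5}$$

*(c) If $t_n/n\to\infty$, then $C^{\rm par}(t_n)=C^{\rm ad}(t_n)=R_{\rm WZ}$. No number of calls gives more.*

**Proof.** The codes are constructed first, and then the boxes that limit them.

### Codebook generation and decoding

One random code serves for all parts. Fix a law $\nu$ of a pair $(X,V)$ on finite alphabets, a length $N$, and a threshold $\rho$. The common randomness contains $\mathbf V\sim\nu_V^N$ and codewords $\mathbf X(m)$, $m\in\mathcal M$, drawn independently from $\nu^N_{X|V}(\cdot|\mathbf V)$.

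From its calls, the receiver forms a word $\mathbf Z\in\mathcal Z^N$. It outputs the unique $m$ whose empirical conditional mutual information $\hat I(\mathbf X(m);\mathbf Z|\mathbf V)$ is at least $\rho$. If there is no unique such $m$, it declares an error.

**Lemma 1.** *Suppose $m$ is sent and every other codeword is independent of $\mathbf Z$ given $\mathbf V$. The error probability is at most*
$$\Pr\big(\hat I(\mathbf X(m);\mathbf Z|\mathbf V)<\rho\big)+|\mathcal M|\,(N+1)^{|\mathcal X||\mathcal V||\mathcal Z|}\,2^{-N\rho}.$$

*Proof.* Given $(\mathbf v,\mathbf z)$, a wrong codeword produces the joint type $Q$ with probability at most $2^{-N\,{\rm KL}(Q_{X|VZ}\|\nu_{X|V}|Q_{VZ})}\le2^{-NI_Q(X;Z|V)}$. Sum over codewords and over types with $I_Q(X;Z|V)\ge\rho$. ∎

### The joint type of the answers

For $\mu\in\Pi_t$, let $\mathcal L_\mu$ be the set of laws of $(X,\bar S,\bar Y)$ obtained from $\mu$ and an arbitrary kernel from $X$ to $\bar F$. No distortion constraint is imposed. This set is convex and compact.

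**Lemma 2.** *Suppose $\mu(\bar s|x)\ge\varepsilon\prod_jP(s^j|x)$ for all $(x,\bar s)$ and some $\varepsilon\in(0,1)$. Let $(\mathbf X,\bar{\mathbf S})\sim\mu^n$, let $G$ be drawn from $\mathbf X$ alone, and put $\mathbf Y^j=G(\mathbf S^j)$. The joint type $T$ of $(\mathbf X,\bar{\mathbf S},\bar{\mathbf Y})$ satisfies $\mathbb E\,{\rm dist}(T,\mathcal L_\mu)\to0$.*

*Proof.* Condition on $\mathbf X=\mathbf x$ and $G=g$ until the last step. Write $\mu(\cdot|x)=\varepsilon P(\cdot|x)^{\otimes t}+(1-\varepsilon)\mu'(\cdot|x)$, and generate the coordinates independently as follows. With probability $\varepsilon$, draw $\bar S_i$ from the product law and put $\Omega_i=*$. Otherwise, draw it from $\mu'(\cdot|x_i)$ and put $\Omega_i=\bar S_i$. For every $\bar s$ of positive probability,
$$\Pr(\Omega_i=*\,|\,\bar S_i=\bar s)\ge\theta:=\varepsilon p^t.\tag{6}$$

Sample $r$ coordinates independently and uniformly. Let $\Lambda$ list these coordinates together with the values $(\bar S_i,\bar Y_i)$ at them. Writing $-i$ for all coordinates except $i$, put
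$$\delta_i=I(\bar S_i;\Lambda,\Omega_{-i})=I(\bar S_i;\Lambda|\Omega_{-i}).$$
Since $\Omega_i-\bar S_i-(\Lambda,\Omega_{-i})$ is a Markov chain,
$$\delta_i=I(\Omega_i;\Lambda|\Omega_{-i})+I(\bar S_i;\Lambda|\boldsymbol\Omega).$$
By (6), the channel from $\bar S_i$ to $\Omega_i$ is a mixture in which a constant channel has weight $\theta$. Convexity and data processing bound the first term by $(1-\theta)\delta_i$. The $\bar S_i$ are independent given $\boldsymbol\Omega$, so the second terms sum to at most $I(\bar{\mathbf S};\Lambda|\boldsymbol\Omega)\le rc_0$, where $c_0=t\log(|\mathcal S||\mathcal Y|)$. Hence
$$\sum_i\delta_i\le rc_0/\theta.\tag{7}$$

Given $\Omega_{-i}$, the words $\mathbf S^1_{-i},\dots,\mathbf S^t_{-i}$ are independent of one another and of $\bar S_i$. Given the sampled coordinates, the event $\{\Lambda=\lambda\}$ is an intersection of $t$ events, the $j$-th of which involves only $\mathbf S^j$. It follows that, given $(\Lambda,\Omega_{-i})$, the law of $(\bar S_i,\bar Y_i)$ has the form
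$$\Pr(\bar S_i=\bar s\,|\,\Lambda,\Omega_{-i})\ \prod_jk_j(y^j|s^j).$$
The kernels $k_j$ depend on $(i,\Lambda,\Omega_{-i})$, and are chosen arbitrarily where undefined.

By Pinsker's inequality, replacing the first factor by $\mu(\bar s|x_i)$ changes this law by at most $\sqrt{2\delta_i}$ in expected norm. The resulting law is produced by drawing the values $F^j(s)\sim k_j(\cdot|s)$ independently. Average over $\Omega_{-i}$ given $\Lambda$, and then over $i$. With $\hat P_{\mathbf x}$ the type of $\mathbf x$, (7) gives
$$\mathbb E\,{\rm dist}\big(\mathbb E[T|\Lambda],\mathcal L_\mu\big)\le\sqrt{2rc_0/(\theta n)}+\|\hat P_{\mathbf x}-P_X\|.$$

Finally, the type $\hat T$ of the sample is a function of $\Lambda$, and $\mathbb E\|T-\hat T\|\le\sqrt{c_1/r}$ with $c_1=|\mathcal X|(|\mathcal S||\mathcal Y|)^t$. Therefore $\mathbb E\|T-\mathbb E[T|\Lambda]\|\le2\sqrt{c_1/r}$. Take $r=\lceil\sqrt n\rceil$ and average over $(\mathbf x,g)$. ∎

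### Error analysis for a fixed number of calls

Take $\mu$ as in Lemma 2 and $R<\rho<\min_{\mathcal W_t}J(\mu,W)$. Use the random code with $N=n$, $\nu=\mu$ and $\mathbf V=\bar{\mathbf S}$. The queries are the components $\mathbf S^j$, and $\mathbf Z=\bar{\mathbf Y}$.

The transmitted word and each query have joint law $P^n$. So, with probability at least $1-t\omega_n$, the type $T$ satisfies $\mathbb E_T\,d(X,S^j,Y^j)\le D$ for every $j$. Any limit of types that satisfy these constraints and approach $\mathcal L_\mu$ is induced by a kernel in $\mathcal W_t$. By Lemma 2, compactness and continuity,
$$\Pr\big(I_T(X;\bar Y|\bar S)<\rho\big)\to0.$$
By Lemma 1, $R$ is achievable.

Mixing with the conditionally independent coupling shows that such $\mu$ are dense in $\Pi_t$. Since $\min_WJ(\mu,W)$ is continuous in $\mu$,
$$C^{\rm par}(t)\ge C_t.\tag{8}$$

### Comparison of $C_t$ with $C_\infty$

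Let $t\ge|\mathcal S|$, and let $(X,S,A)$ attain the maximum in (3). Choose a uniformly random injection $\pi:\mathcal S\to[t]$, independently of everything else. Put $S^{\pi(a)}=a$ for $a\in A$, and $S^j=S$ for all other $j$. Call the law of $(X,\bar S)$ so obtained $\mu_1$.

Given $W\in\mathcal W_t$, define $F(a)=F^{\pi(a)}(a)$ for all $a\in\mathcal S$. Then $F-X-(S,A)$ is a Markov chain. The kernel from $X$ to $F$ is a test channel, because
$$\mathbb E\,d(X,S,F(S))=\frac1t\sum_j\mathbb E\,d(X,S,F^j(S))\le D.$$
Consequently,
$$J(\mu_1,W)\ge I(X;\bar Y|S,A,\pi)\ge I(X;F_A|S,A,\pi)\ge I(X;F_A|S,A)\ge C_\infty.$$
The first inequality holds because $\bar S$ is a function of $(S,A,\pi)$ and $H(\bar Y|X,\bar S)=H(\bar Y|X,S,A,\pi)$. The second holds because $(\bar Y,A,\pi)$ determines $F_A$. The third uses the independence of $\pi$ from $(X,S,A)$.

It remains to correct the marginals. Under $\mu_1$, all pairs $(X,S^j)$ have a common law $P_1$. It satisfies $P_1(s|x)\le P(s|x)+1/t$ on $\mathcal S_x$ and vanishes elsewhere. Thus $\alpha P_1\le P$ for $\alpha=pt/(pt+1)$.

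Let $\mu_2$ draw $(X,S)$ from $(P-\alpha P_1)/(1-\alpha)$ and set every $S^j$ equal to $S$. Then $\alpha\mu_1+(1-\alpha)\mu_2\in\Pi_t$. Concavity and nonnegativity of $J$ give
$$C_t\ge\alpha C_\infty.\tag{9}$$

### Error analysis for superlinearly many calls

A stable form of the Wyner–Ziv converse is needed.

**Lemma 3.** *For each $\rho<R_{\rm WZ}$ there is $\kappa>0$ such that the following holds for all $w\ge1$. Let $(\mathbf X,\mathbf S)\sim P^w$, and let $\Gamma:\mathcal S^w\to\mathcal Y^w$ be a random map with*
$$I(\mathbf S;\Gamma|\mathbf X)\le w\kappa,\qquad\mathbb E\,d^w(\mathbf X,\mathbf S,\Gamma(\mathbf S))\le wD.$$
*Then $I(\mathbf X;\Gamma|\mathbf S)>w\rho$.*

*Proof.* Suppose the hypotheses hold for some $\kappa$, but $I(\mathbf X;\Gamma|\mathbf S)\le w\rho$. Put $\mathbf Y=\Gamma(\mathbf S)$, $V_i=(\Gamma,X_{<i},S_{>i})$, and
$$\kappa_j=I(S_j;\Gamma,X_{-j},S_{>j}|X_j)=I(S_j;\Gamma|\mathbf X,S_{>j}).$$
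Then $\sum_j\kappa_j\le w\kappa$ and $I(S_j;V_j|X_j)\le\kappa_j$. Since $Y_i$ is a function of $(V_i,S_i,S_{<i})$,
$$\begin{aligned}\sum_iI(X_i;Y_i|V_i,S_i)&\le\sum_i\sum_{j<i}I(X_i;S_j|\Gamma,X_{<i},S_{>j})\\&=\sum_jI(X_{>j};S_j|\Gamma,X_{\le j},S_{>j})\le\sum_j\kappa_j.\end{aligned}$$
Also,
$$w\rho\ge I(\mathbf X;\Gamma|\mathbf S)=\sum_iI(X_i;\Gamma,X_{<i},S_{-i}|S_i)\ge\sum_iI(X_i;V_i|S_i).$$

Choose a uniform index and include it in $V$. This gives $(X,S,Y,V)$ with $(X,S)\sim P$ and
$$I(S;V|X)\le\kappa,\quad I(X;Y|V,S)\le\kappa,\quad I(X;V|S)\le\rho,\quad\mathbb E\,d(X,S,Y)\le D.$$
Draw $F$ from $V$ alone, with $F(s)\sim P_{Y|V,S=s}$. The divergence of the law of $(X,S,V,Y)$ from that of $(X,S,V,F(S))$ is $I(X;Y|V,S)$. Data processing and Pinsker's inequality give
$$I(S;F|X)\le\kappa,\qquad I(X;F|S)\le\rho,\qquad\mathbb E\,d(X,S,F(S))\le D+d_{\max}\sqrt\kappa.$$
The alphabet of $(X,S,F)$ does not depend on $w$. If this were possible for arbitrarily small $\kappa$, a limit point would be a test channel with $I(X;F|S)\le\rho<R_{\rm WZ}$, a contradiction. ∎

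Fix $R<\rho<R_{\rm WZ}$, and take $w$ with $(\log w)/w\le\kappa$. Draw $\mathbf S\sim P_S^n$, and draw the codewords from $P^n_{X|S}(\cdot|\mathbf S)$. Divide the first $Nw$ coordinates into $N=\lfloor n/w\rfloor$ blocks.

For each block $l$ and each $\sigma\in\mathcal S^w$, the receiver queries $\mathbf S$ with block $l$ replaced by $\sigma$. It records block $l$ of the answer as $\Gamma_l(\sigma)$. This takes at most $n|\mathcal S|^w$ parallel calls. Decoding is as in Lemma 1, with blocks as letters, $\mathbf Z=(\Gamma_l)_{l\le N}$, and threshold $w\rho$.

Let $T$ be the joint type, over the $N$ blocks, of the transmitted block, the block of $\mathbf S$, and $\Gamma_l$. Denote the three components by $(X',S',\Gamma)$. Put
$$E_n=\{d^n(\mathbf X,\mathbf S,G(\mathbf S))\le nD\}\cap\{I_T(X';\Gamma|S')<w\rho\}.$$

*Claim.* There is $n(w)$ such that $\Pr(E_n)\le1/w$ for all $n\ge n(w)$ and all transition probabilities $b^n$.

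Suppose not. Take a sequence of counterexamples along which $\mathbb E[T|E_n]\to Q$ and $\mathbb E\,T\to Q^0$. Then $Q\le wQ^0$, and $Q$ has four properties.

1. Its $(X',S')$ marginal is $P^w$. The law of large numbers survives conditioning on an event of probability at least $1/w$.
2. $\mathbb E_Q\,d^w(X',S',\Gamma(S'))\le wD$. Indeed, $\Gamma_l$ evaluated at block $l$ of $\mathbf S$ is block $l$ of $G(\mathbf S)$, and $n/N\to w$.
3. $I_Q(X';\Gamma|S')\le w\rho$. Indeed, $H_T(X'|S')\to wH(X|S)$ in probability given $E_n$, and $H(X'|S',\Gamma)$ is concave in the joint law.
4. $I_Q(S';\Gamma|X')\le\log w$. The map $\Gamma_l$ depends only on $G$ and on $\mathbf S$ outside block $l$, so $Q^0_{S'|X'\Gamma}=P^w_{S|X}$. With property 1, this gives $I_Q(S';\Gamma|X')\le{\rm KL}(Q\|Q^0)\le\log w$.

These properties contradict Lemma 3, which proves the claim.

For fixed $w$, the second term in Lemma 1 tends to zero and does not depend on the box. If $t_n/n\to\infty$, let $w_n\to\infty$ so slowly that this term still tends to zero, that $n\ge n(w_n)$, and that $n|\mathcal S|^{w_n}\le t_n$. This choice is independent of the box. The error probability is at most $\omega_n+1/w_n+o(1)$. Hence
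$$C^{\rm par}(t_n)\ge R_{\rm WZ}\qquad\text{if }t_n/n\to\infty.\tag{10}$$

### Boxes for the converses

Let $\mathcal T_n$ consist of the pairs $(\mathbf x,\mathbf s)$ with $s_i\in\mathcal S_{x_i}$ for all $i$ and with joint type within $n^{-1/4}$ of $P$. Then $P^n(\mathcal T_n)\to1$.

For $W\in\mathcal W$, let $W_n$ output the zero-distortion map $f_X$ with probability $n^{-1/4}$, and follow $W$ otherwise. For $W\in\mathcal W_t$, make this replacement in all components together.

The *guarded box* of $W\in\mathcal W$ draws $F_i\sim W_n(\cdot|x_i)$ independently. If $(\mathbf x,\mathbf s)\in\mathcal T_n$, it *accepts* the query $\mathbf s$ and answers $(F_i(s_i))_i$. Otherwise it answers with a fixed word.

This box is admissible. If $D>0$, the mean distortion of $F_i(S_i)$ is at most $(1-n^{-1/4})D$, and Chebyshev's inequality applies. If $D=0$, that distortion vanishes almost surely. In the converses below, $M$ is uniform.

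*Converse for sublinearly many calls.* Choose $W\in\mathcal W$ with $\max_{\Pi_\infty}J(\nu,W)=C_\infty$, and use its guarded box. Let $B\subseteq[t_n]$ be the set of accepted calls. For parallel calls, $B$ is a function of $(M,K)$.

Fix $K=k$ and $B=\beta$. If $\beta$ is empty, the answers are constant. Otherwise put
$$s_i=s_i^{\min\beta},\qquad a_i=\{s_i^j:j\in\beta\}.$$
The answers are determined by the restrictions of the $F_i$ to the $a_i$, and $s_i\in a_i\subseteq\mathcal S_{X_i}$ almost surely. The expected joint type of $(X_i,s_i,a_i)_i$ has $(X,S)$ marginal within $n^{-1/4}$ of $P$. By (4) and compactness, the answers carry at most $n(C_\infty+o(1))$ bits about $\mathbf X$, uniformly in $(k,\beta)$.

Fano's inequality now gives $nR-o(n)\le H(B)+nC_\infty$. Since $H(B)\le t_n$,
$$C^{\rm par}(t_n)\le C_\infty+\liminf_n t_n/n.\tag{11}$$

*Converse for a fixed number of calls.* Choose $W\in\mathcal W_t$ with $\max_{\Pi_t}J(\mu,W)=C_t$. The box draws $\bar F_i\sim W_n(\cdot|x_i)$ independently. It also gives each word $\mathbf s$ an independent uniform label $\ell(\mathbf s)\in[t]$. It accepts queries as before, and answers an accepted query with $(F_i^{\ell(\mathbf s)}(s_i))_i$. Each marginal of $W$ is a test channel, so this box is admissible.

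Consider a modified experiment in which the label of each query is forced to be the index of the first call that uses that query. Given $(M,K,\bar{\mathbf F})$, the true labels take these values with probability at least $t^{-t}$. The error probability in the modified experiment is thus at most $t^t$ times the true one, and also tends to zero.

In the modified experiment, fix $K=k$ and a nonempty accepted set $B=\beta$. Put $\tilde{\mathbf s}^j=\mathbf s^j$ for $j\in\beta$, and $\tilde{\mathbf s}^j=\mathbf s^{\min\beta}$ otherwise. The answers are determined by $(F_i^j(\tilde s_i^j))_{i,j}$. In the expected joint type of $(\mathbf X,\tilde{\mathbf s}^1,\dots,\tilde{\mathbf s}^t)$, every $(X,S^j)$ marginal is within $n^{-1/4}$ of $P$. By (4), compactness and Fano's inequality, $nR-o(n)\le t+nC_t$. Hence
$$C^{\rm par}(t)\le C_t.\tag{12}$$

*Converse for any number of calls.* The direct part of the Wyner–Ziv theorem is used in the following form ([4], [5], [17, Section 11.3]). For any kernel from $X$ to $F$, any rate above $I(X;F|S)$, and any $\epsilon>0$, there are codes whose decoder finds, with probability tending to one, a word $\mathbf F$ such that the joint type of $(\mathbf X,\mathbf S,\mathbf F)$ is entrywise at most $(1+\epsilon)P_{XSF}$.

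Apply this to an optimal test channel mixed with a small fixed fraction of $f_X$. For each $\eta>0$, the result is an admissible box with at most $2^{n(R_{\rm WZ}+\eta)}$ possible outputs $G$. Even a receiver that is handed $G$ has $I(M;G|K)\le n(R_{\rm WZ}+\eta)$. Hence
$$C^{\rm ad}(t_n)\le R_{\rm WZ}.\tag{13}$$

### Completion of the proof

Part (a) follows from (8) and (12). The lower bound in (5) is (9), and the upper bound follows from (8) and (11). If $t_n\to\infty$, then $C^{\rm par}(t_n)\ge\sup_tC_t=C_\infty$, so (11) gives (b). Part (c) follows from (10) and (13). ∎

## 5 The number of calls needed for duality

**Theorem 2.** *Suppose $P(x,s)>0$ for all $(x,s)$. Then $C_\infty=R_{\rm WZ}$, and for $t\ge|\mathcal S|$,*
$$R_{\rm WZ}-C_t\le\frac{R_{\rm WZ}}{pt+1}.$$
*Suppose also that some test channel attaining $R_{\rm WZ}$ has $\Delta:=\min_{s\ne s'}\|P_{F|S=s}-P_{F|S=s'}\|>0$. Then, for every $t$,*
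$$R_{\rm WZ}-C_t\ge\frac{R_{\rm WZ}-R_{X|S}}{1+8t\Delta^{-2}\log|\mathcal X|}.$$

**Proof.** Taking $A=\mathcal S$ in (3) gives $C_\infty\ge R_{\rm WZ}$, and Theorem 1 gives the reverse inequality. The first bound is then (5).

For the second, let $\mu$ attain (2). Put $\gamma=R_{\rm WZ}-C_t$, and let $q$ be the probability under $\mu$ that the $S^j$ are not all equal. Two kernels with $F^1=\dots=F^t=F$ are tested against $\mu$.

First let $F$ attain $R_{X|S}$. When all $S^j$ agree, so do all $Y^j$. Therefore
$$C_t\le I(X;Y^1|\bar S)+I(X;\bar Y|Y^1,\bar S)\le R_{X|S}+q\log|\mathcal X|.\tag{14}$$

Next let $F$ be as in the hypothesis. Then $C_t\le I(X;F|\bar S)=R_{\rm WZ}-I(\bar S;F|S^j)$ for every $j$. Averaging over $j$,
$$\gamma\ge\frac1t\sum_j\mathbb E\,{\rm KL}\big(P_{F|\bar S}\,\|\,P_{F|S=S^j}\big).$$
If the $S^j$ are not all equal, at least one of the laws $P_{F|S=S^j}$ is at distance at least $\Delta/2$ from $P_{F|\bar S}$. Pinsker's inequality gives $\gamma\ge q\Delta^2/(8t)$. Substituting in (14) gives $R_{\rm WZ}-R_{X|S}\le\gamma(1+8t\Delta^{-2}\log|\mathcal X|)$. ∎

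*The binary symmetric source.* Let $X$ be a fair bit, let $S$ be its output through a binary symmetric channel with crossover probability $u$, and use Hamming distortion with $0<D<u<1/2$. The rate loss is positive [4]. Also $\Delta>0$, since otherwise $F$ would be independent of $X$ and $R_{\rm WZ}$ would vanish. So $R_{\rm WZ}-C_t=\Theta(1/t)$ for this source.

When $P$ has zeros, many more calls may be needed.

**Theorem 3.** *Suppose $|\mathcal S_x\cap\mathcal S_{x'}|\le1$ whenever $x\ne x'$. Then*
$$R_{X|S}\le C^{\rm ad}(t_n)\le R_{X|S}+\liminf_n t_n/n.$$

**Proof.** The lower bound is Theorem 1(a).

*The box.* Take $P_{Y|XS}$ attaining $R_{X|S}$, and mix it with the zero-distortion letter with weight $n^{-1/4}$. Draw letters $\varphi_i(x,s)$ from this kernel, independently over all $(i,x,s)$. Use the guarded box with $F_i(s)=\varphi_i(x_i,s)$. It is admissible for the same reason as before.

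*The first accepted call.* Let $B$ be the set of accepted calls. Let $\tau=\min B$, with $\tau=\infty$ if $B$ is empty. All answers before call $\tau$ equal the fixed word. So $\tau$ is a function of $(M,K)$, and $\mathbf S^\tau$ is a function of $(K,\tau)$.

Let $\mathbf Y^\tau$ be the answer to this call. Let $\Phi$ collect the letters $\varphi_i(x,a)$ for all $i$, all $x$, and all $a\ne S^\tau_i$. Both are taken to be constant if $\tau=\infty$. Given $(K,\tau)$, the collection $\Phi$ is independent of $(M,\mathbf Y^\tau)$.

*The later calls.* All answers are functions of $(K,B,\mathbf Y^\tau,\Phi)$, by induction on the calls. Each query is determined by $K$ and the earlier answers, and a call outside $B$ receives the fixed word. Suppose an accepted query has letter $a$ at coordinate $i$. If $a=S_i^\tau$, the answer there is $Y_i^\tau$. Otherwise $X_i$ is the unique $x$ with $\{a,S^\tau_i\}\subseteq\mathcal S_x$, and the answer $\varphi_i(x,a)$ is read from $\Phi$.

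*Calculation.* Fano's inequality gives
$$\begin{aligned}nR-o(n)&\le I(M;\tau,\mathbf Y^\tau,\Phi,B|K)\\&\le H(\tau)+I(M;\mathbf Y^\tau|K,\tau)+H(B|\tau)\\&\le t_n+I(\mathbf X;\mathbf Y^\tau|K,\tau).\end{aligned}$$
Given $(K,\tau)$ with $\tau<\infty$, the query $\mathbf S^\tau$ is fixed, $(\mathbf X,\mathbf S^\tau)\in\mathcal T_n$, and the channel from $\mathbf X$ to $\mathbf Y^\tau$ is memoryless. By (4) and continuity, the last term is at most $n(R_{X|S}+o(1))$. ∎

*A ternary source.* Let $X$ be uniform on three letters, and let $S$ be uniform on the two letters different from $X$. Use Hamming distortion with $0<D<1/2$. Theorem 3 applies, and $R_{X|S}=1-h(D)$.

The rate loss is positive. For a test channel, let $e$ be the smaller posterior probability, given $(F,S)$, of the two possible source letters. Then $\mathbb E\,e\le D$ and $I(X;F|S)=1-\mathbb E\,h(e)$. This equals $1-h(D)$ only if $e=D$ almost surely. The posterior probabilities $q_1\le q_2\le q_3$ of the source letters given $F$ would then be positive and satisfy
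$$\frac{q_2}{q_1}=\frac{q_3}{q_2}=\frac{q_3}{q_1}=\frac{1-D}{D}>1,$$
which is impossible. The minimum defining $R_{\rm WZ}$ is attained, so $R_{\rm WZ}>1-h(D)$.

For this source, $o(n)$ adaptive calls give exactly $1-h(D)$, while any superlinear number of parallel calls gives the strictly larger rate $R_{\rm WZ}$.

## 6 Discussion and recapitulation

With side information, the duality of [1] depends on the number of calls. One call loses exactly the Wyner–Ziv rate loss, and superlinearly many calls lose nothing. For strictly positive $P$, a number of calls independent of the block-length makes the loss as small as desired.

This gives a black-box form of separation. Suppose an encoder and a decoder solve the Wyner–Ziv problem over some unknown channel. If the channel output is $z$, take $G$ to be the decoder with $z$ held fixed. Theorem 1(c) turns the system into a reliable code at any rate below $R_{\rm WZ}$. The channel carries only one block, and its input has the same law as in the original system. All the extra work is done at the receiver.

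Two features of the model should be kept in mind. First, the decoder must be resettable, since one that remembered its calls could refuse all but the first. Second, the bounds below $R_{\rm WZ}$ limit what can be extracted through calls; they do not bound the capacity of the channel inside the box. The boxes that prove them do not depend on the code, so these bounds hold even if the law of the box is known.

Two cases are not settled here. One is the exact capacity when $t_n$ is proportional to $n$. The other is the adaptive capacity for a general source with at least two but only $o(n)$ calls. In particular, the lower bound of order $1/t$ in Theorem 2 is proved only for parallel calls.

## References

1. M. Agarwal and S. Mitter, "A randomized covering-packing duality between source and channel coding," arXiv:1505.06130.
2. M. Agarwal, A. Sahai and S. Mitter, "Coding into a source: a direct inverse rate-distortion theorem," arXiv:cs/0610142.
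3. M. Agarwal, S. Mitter and A. Sahai, "A universal, operational theory of unicast multi-user communication with fidelity criteria," arXiv:1302.5860.
4. A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.
5. A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.
6. R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.
7. S. Shamai, S. Verdú and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inf. Theory*, vol. 44, 1998.
8. S. S. Pradhan, J. Chou and K. Ramchandran, "Duality between source coding and channel coding and its extension to the side information case," *IEEE Trans. Inf. Theory*, vol. 49, 2003.
9. I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
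10. Y. Lomnitz and M. Feder, "Communication over individual channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
11. R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.
12. A. Rao, "Parallel repetition in projection games and a concentration bound," *SIAM J. Comput.*, vol. 40, 2011.
13. U. Feige and J. Kilian, "Two-prover protocols: low error at affordable rates," *SIAM J. Comput.*, vol. 30, 2000.
14. M. Bavarian, T. Vidick and H. Yuen, "Anchoring games for parallel repetition," arXiv:1509.07466.
15. I. Dinur, P. Harsha, R. Venkat and H. Yuen, "Multiplayer parallel repetition for expanding games," *Proc. ITCS*, 2017.
16. H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.
17. A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

## Appendix A: Intuitive explanation of the three regimes

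This appendix is informal and is not used in the proofs.

Think of the box as delivering, at each coordinate, a table with one entry for each side-information letter. The Wyner–Ziv rate pays for the whole table, because the sending end does not know which entry will be needed. One call reads one entry per table, and so recovers only $R_{X|S}$.

Conditionally independent queries would read more entries, but together they would typically tell the receiver much of the codeword in advance. It is better for the queries to agree almost everywhere. At each coordinate, nearly all of them use one common letter, and every other letter is tried by a single randomly chosen query. Each query is then disturbed on a fraction of order $1/t$ of its coordinates, yet every table is read in full. The common letter must be slightly more informative than real side information to make up for the disturbance. This is the loss of order $1/t$.

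If $P$ has zeros, a single impossible letter exposes a query, and the box may refuse it. With few calls, the receiver can try only a set $A$ of letters known to be safe. Knowing $A$ is itself advance knowledge of the codeword, which explains (3). With superlinearly many calls, the receiver can afford to try everything, one short block at a time, and refusals no longer matter.
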